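# Limits of Additive Noise in the Shuffle Model with Personalized Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Amplification bounds for the shuffle model with personalized budgets depend on how often one user's report can pass for another's. We determine how far this confounding effect can be raised by redesigning the noise, over all mechanisms that add data-independent noise to a vector in a Euclidean ball of diameter one.

Let the budgets $\epsilon_1\ge\dots\ge\epsilon_n$ lie in a fixed positive interval and share a parameter $0\le\delta\le n^{-2}$. Let $n$ and the dimension $d$ grow with $\ln n=O(d)$. We find, to first order, the smallest ball in which an $(\epsilon,\delta)$-private noise can put mass of order $1/N$. Its radius $\rho_\epsilon(N)$ is given by an explicit differential equation. For every budget vector this yields a noise floor $\min_{k\ge K}\rho_{\epsilon_k}(k/K)$. If any user's noise is a fixed fraction below the floor, shuffling gains at most a factor $O(\sqrt K)$. With noise just above the floor, or above the user's own requirement if that is larger, a gain of order $\sqrt K$ is attained. These statements hold for a central $\delta^s$ between $6n\delta$ and one ninth of the central $\epsilon^s$, and $K\gtrsim\ln(1/\delta^s)$.

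For pure budgets at most 2 in a fixed dimension, with noise of Laplace order, we show that the worst-case price of a budget ratio $\kappa$ is a factor $\Theta(\kappa^{d/2})$ in the amplified rate.

## 1 Introduction

In the shuffle model [2], users randomize their data locally and a shuffler discards the order of the reports. The central guarantee can then be far stronger than the local ones. Under personalized local differential privacy (PLDP), each user has her own budget and adds her own amount of noise.

Liu, Liu, Xiong, Gu and Chen [1] analyze this setting through the *confounding effect*, the probability that another user's report is mistaken for the target's. They compute it by a hypothesis test on the concrete mechanism, taking the user with the largest budget as the target. Their values depend on the shape of the noise, and are better for Gaussian than for Laplace noise. This raises the question of how much could be gained from the best shape.

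The question is one of small-ball probabilities. A cautious user can hide a bolder one only by sometimes adding little noise, and her own guarantee limits how often she may do so. Under approximate privacy the limit is delicate. A short noise vector leaks in only a few directions, so she may use one with probability far above $\delta$.

We solve this extremal problem to first order in high dimension. First, a test on a random cone shows that the mass of a ball must grow at a certain rate with its radius, whatever the noise. Second, we construct a noise that grows at exactly this rate. We then convert both statements into central privacy bounds.

Our contributions are as follows. The first two assume budgets in a fixed positive interval, a common $0\le\delta\le n^{-2}$, and $n,d\to\infty$ with $\ln n=O(d)$.

- **Confounding effect.** We find the sharp radius at which additive noise can confound with probability of order $1/N$ (Theorem 1). The case $N=1$ shows that the least root-mean-square norm of $(\epsilon,\delta)$-private additive noise is $(1+o(1))\frac d\epsilon\sqrt{1-\delta^{2/d}}$.
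- **Noise against amplification.** For every budget vector we locate the noise floor below which the effective crowd has size $O(K)$, and we attain it (Theorem 2). For central parameters in the range stated there, the bounds are sharp to first order in the noise and to a constant factor in the crowd size.
- **Fixed dimension.** For pure budgets at most 2 and noise of Laplace order, a budget ratio $\kappa$ shrinks the crowd from $n$ to $\Theta(n/\kappa^d)$ in the worst case (Theorem 3). This includes the scalar setting of [1].

The lower bounds concern additive noise. They do not apply to randomized response or to the truncated mechanism of [5].

## 2 Preliminaries

### 2.1 Central and Local Differential Privacy

Write $|\cdot|$ for the Euclidean norm on $\mathbb R^d$ and $B(r)$ for the closed ball of radius $r$ about the origin. Let $\operatorname{rms}(W)=(\mathbb E|W|^2)^{1/2}$.

**Definition 1 (Differential privacy).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$ for all events $S$ and all datasets $D,D'$ that differ in one entry.

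**Definition 2 (Private noise).** A law $\mu$ on $\mathbb R^d$ is $(\epsilon,\delta)$-private if $\mu(S)\le e^\epsilon\mu(S+v)+\delta$ for all Borel sets $S$ and all $|v|\le1$.

Equivalently, adding $W\sim\mu$ to a data point in $B(1/2)$ is $(\epsilon,\delta)$-locally private. Translates and mixtures of private noises are private. We assume no symmetry, smoothness or unimodality.

### 2.2 Shuffle-based Privacy

User $i$ holds $x_i\in B(1/2)$ and reports $x_i+W_i$. The $W_i$ are independent, and $W_i$ is $(\epsilon_i,\delta)$-private, where
$$\epsilon_{\max}\ge\epsilon_1\ge\dots\ge\epsilon_n\ge\epsilon_{\min}>0 .$$
The noise laws may depend on the whole budget vector, which is public. A *central guarantee* $(\epsilon^s,\delta^s)$ means that the multiset of reports is $(\epsilon^s,\delta^s)$-DP. We always take $\delta^s>0$.

**Assumption (A).** The numbers $\epsilon_{\min},\epsilon_{\max}$ are fixed, $n,d\to\infty$, $\ln n=O(d)$, and $0\le\delta\le n^{-2}$.

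Put $L=\ln(1/\delta)\in(0,\infty]$ and $m=\min\{d,L\}$. Under (A), $m\to\infty$ and $\ln n=O(m)$. Statements under (A) hold for all large $n$. Their constants may depend on the constants in (A) and on parameters declared fixed.

**Earlier work.** The blanket [3] and clone [4] arguments give amplification for a common budget, and Lemma 6 is a version of them. Personalized upper bounds are proposed in [1, 5, 6]. The authors of [5] already noticed that Laplace laws of different scales have unbounded likelihood ratio. Sharp asymptotics for a common randomizer appear in [7, 9]. The closest design result is that of Takagi and Liew [8], who optimize one randomizer shared by all users, so that no conflict between budgets arises. A saturation of large budgets is known for mean estimation with a trusted curator [14].

For a single noise, the order $\sqrt{dm}/\epsilon$ is familiar [10, 11]. So is the role of the density $e^{-\epsilon|w|}$ when $\delta=0$ [10], and of the Gaussian in very high dimension [12]. We claim no novelty for those two extremes. Spherical caps are used in [13] to compute the approximate privacy of the former density, and the volume bound in Theorem 3 is a packing argument as in [10]. We know of no earlier sharp small-ball bound for approximately private noise, nor of a lower bound for personalized shuffling that covers all noise shapes at this precision.

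## 3 Privacy Analysis

We first define the radius that governs the confounding effect. We then prove that it is sharp, and finally derive the amplification bounds.

### 3.1 The Confounding Radius

For $y<L$, set
$$u(y)=\sqrt{1-(\delta e^{y})^{2/d}},\qquad r_0=\frac{d\,u(0)}{\epsilon}.$$
Roughly, $u(y)$ is the cosine at which a spherical cap has measure $\delta e^y$. Let $\ell$ solve
$$\ell'(r)=\frac{\epsilon}{u(\ell(r))}-\frac dr,\qquad \ell(r_0)=0,\qquad 0<r\le r_0, \tag{1}$$
and put $\ell(r)=0$ for $r>r_0$. For $1\le N<1/\delta$, the *confounding radius* $\rho_\epsilon(N)\in(0,r_0]$ is defined by $\ell(\rho_\epsilon(N))=\ln N$. We drop the subscript when $\epsilon$ is clear.

Let $I(t)=t-1-\ln t$, and let $J:[0,\infty)\to(0,1]$ be its inverse on $(0,1]$.

**Lemma 1.** The solution of (1) exists and decreases strictly from $L$ to $0$ on $(0,r_0]$. For $1\le N\le N'<1/\delta$,
$$\rho(N)\,\frac{u(\ln N')}{u(\ln N)}\,J\!\left(\frac{\ln(N'/N)}{d}\right)\le\rho(N')\le\frac d\epsilon\,u(\ln N'). \tag{2}$$

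*Proof.* Let $\phi(r)=d\,u(\ell(r))/\epsilon-r$, so that $\ell'<0$ exactly when $\phi>0$. At every zero of $\phi$, including $r_0$, we have $\ell'=0$ and hence $\phi'=-1$. So $\phi$ is positive just to the left of $r_0$ and cannot return to zero. Thus $u(\ell(r))\ge\epsilon r/d$ and $-d/r\le\ell'\le0$. This gives existence on $(0,r_0]$ and the upper bound in (2). If $\ell(0+)<L$, then $\epsilon/u$ is bounded and integrating (1) gives $\ell(0+)=\infty$, a contradiction.

For the lower bound, let $R=\rho(N)u(\ln N')/u(\ln N)$. We may assume $\rho(N')<R$. On $[\rho(N'),R]$ we have $\epsilon/u(\ell)\le\epsilon/u(\ln N')\le d/R$. Integrating (1) over this interval gives $\ln(N'/N)\ge d\,I(\rho(N')/R)$. ∎

Equations (1) and (2) give closed forms in two cases:
$$\rho_\epsilon(N)=\frac d\epsilon J\!\left(\frac{\ln N}d\right)\ \text{ if }\delta=0,\qquad \rho_\epsilon(N)\sim\frac d\epsilon\sqrt{1-(N\delta)^{2/d}}\ \text{ if }\ln N=o(d). \tag{3}$$

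Now assume (A), and let $\epsilon\in[\epsilon_{\min},\epsilon_{\max}]$ and $0\le y\le y'\le\frac43\ln n$. If $\delta=0$, then $u\equiv1$. Otherwise $L-y'\ge L/3$, and concavity of $1-e^{-x}$ gives $u(y')^2/u(y)^2\ge(L-y')/(L-y)$. Together with (2), this yields two uniform facts.

- **(F1)** $u(y)\asymp\sqrt{m/d}$ and $\rho(e^y)\asymp\sqrt{dm}$.
- **(F2)** The ratios $u(y')/u(y)$ and $\rho(e^{y'})/\rho(e^y)$ tend to 1 as $(y'-y)/m\to0$.

### 3.2 Quantifying the Confounding Effect

For $d\ge3$, one coordinate of a uniform unit vector has density $\omega_d(1-t^2)^{(d-3)/2}$, where $\omega_d\asymp\sqrt d$. Let $\sigma(u)$ be the probability that it is at least $u$. With $s=\sqrt{1-u^2}$, a substitution gives
$$\sigma(u)=\omega_d\,s^{d-1}\int_0^1y^{d-2}(1-s^2y^2)^{-1/2}\,dy .$$
The integral increases with $s$. From this and the form of the density, for $0\le a<u\le1$,
$$\sigma(u)\le\sigma(a)\left(\frac{1-u^2}{1-a^2}\right)^{\frac{d-1}2},\qquad \sigma(a)-\sigma(u)\ge\omega_d(u-a)(1-u^2)^{d/2}. \tag{4}$$

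#### 3.2.1 Hypothesis Testing on a Random Cone

Shifting a truncated cone along its axis makes it narrower as seen from the origin. Privacy prevents it from losing much mass, so the slightly larger ball that contains it must be heavier.

**Lemma 2 (Growth of balls).** Let $d\ge3$, let $\mu$ be $(\epsilon,\delta)$-private, and let $F(t)=\mu(B(t))$. For $t>0$ and $0\le a<u\le1$,
$$(\sigma(a)-\sigma(u))\,F(t)\le e^\epsilon\sigma(a)\left(1+\frac at\right)^{-(d-1)}F\!\left(t+u+\frac1{2t}\right)+2\delta .$$

*Proof.* Some point of $B(1)$ is not an atom, so $\mu(\{0\})\le\delta$. For a uniform unit vector $\theta$, let
$$S_\theta=\{w:\ 0<|w|\le t,\ \ a|w|\le\langle w,\theta\rangle\le u|w|\}.$$
Then $\mathbb E\,\mu(S_\theta)\ge(\sigma(a)-\sigma(u))F(t)-\delta$. For $w\in S_\theta$,
$$|w|(1+a/t)\le|w|+a\le|w+\theta|\le\sqrt{t^2+2tu+1}\le t+u+\tfrac1{2t}.$$
Adding $\theta$ does not change the component of $w$ orthogonal to $\theta$. Hence $w+\theta$ makes an acute angle with $\theta$ whose sine is at most $\sqrt{1-a^2}/(1+a/t)$. By (4), a fixed nonzero point makes such an angle with $\theta$ with probability at most $\sigma(a)(1+a/t)^{-(d-1)}$. Now average the inequality $\mu(S_\theta)\le e^\epsilon\mu(S_\theta+\theta)+\delta$ over $\theta$. ∎

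#### 3.2.2 A Noise with the Slowest Growth

A radial law has *slope* $g$ if its density is proportional to $\exp(-\int_0^{|w|}g)$. Fix $\lambda\in(1,2]$. Write $\rho=\rho_\epsilon(N)$, and let $r_0\le T=O(r_0)$. The *cover noise* $\pi=\pi(\epsilon,N,T)$ has slope
$$g(r)=\begin{cases}0,&r<\rho,\\ \epsilon/u(\ell(r)),&\rho\le r\le r_0,\\ d/\min\{r,\lambda T\},&r>r_0 .\end{cases}$$
By Lemma 1, $g$ is nonincreasing on $[\rho,\infty)$, and $g(r)\le d/r$ for $r\le\lambda T$.

Let $\nu_R$ have slope $0$ for $r<R$ and $d/\min\{r,\lambda R\}$ for $r\ge R$. This is the special case $\pi(d\,u(0)/R,\,1,\,R)$.

**Lemma 3 (Cover noise).** Assume (A), $\epsilon\in[\epsilon_{\min},\epsilon_{\max}]$ and $1\le N\le n^{4/3}$. Let $W\sim\pi$. Then:

1. $\operatorname{rms}(W)\le(\lambda+o(1))T$ and $\pi(B(\lambda\rho))=\Omega(1/N)$.
2. The noise $\lambda W$ is $(\epsilon,\delta)$-private.
3. $\nu_R\le O(N)\,\pi$ for every $R\in[\rho,T]$.

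*Proof.* By (1), the law of $|W|$ is $Z^{-1}e^{-\psi(r)}\,dr/r$, where
$$\psi(r)=\begin{cases}\ln N+d\ln(\rho/r),&r<\rho,\\ \ell(r),&\rho\le r\le\lambda T,\\ d\,I(r/(\lambda T)),&r>\lambda T.\end{cases}$$
We have $\psi=0$ on $[T,\lambda T]$, and $T/\rho=O(1)$ by (F1). Also $\int_1^\infty t\,e^{-dI(t)}dt\to0$. Hence $Z\asymp1$, and part 1 follows. The same formula shows that $\bar\ell(r)=\ell(\max\{r,\rho\})$ satisfies
$$\mathbb E\,e^{\bar\ell(|W|)}=O(1). \tag{5}$$

For part 2, let $f$ be the density of $\pi$ and let $0<|v|\le1/\lambda$. It suffices to show that the loss $\ln(f(W)/f(W+v))$ exceeds $\epsilon$ with probability at most $\delta$.

Condition on $|W|=r$. The loss is zero if $r\le\rho-1$. Otherwise let $U=u(\bar\ell(r))$, and let $\Theta$ be the cosine of the angle between $W$ and $v$. The slope on $[r,\infty)$ is at most $\epsilon/U$, and $|W+v|-r\le|v|(\Theta+\frac1{2r})$. Since $rU=\Omega(m)$, a loss above $\epsilon$ requires
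$$\Theta>\lambda U-\tfrac1{2r}\ge\sqrt\lambda\,U .$$
This is impossible when $\delta=0$, since then $U=1$. When $\delta>0$, (4) and Bernoulli's inequality bound its probability by
$$(1-\lambda U^2)_+^{(d-1)/2}\le(1-U^2)^{\lambda(d-1)/2}=\big(\delta e^{\bar\ell(r)}\big)^{\lambda(d-1)/d}=o\big(\delta e^{\bar\ell(r)}\big).$$
The last step is uniform in $r$, because $\delta e^{\bar\ell(r)}\le\delta^{1/3}\to0$. By (5), the total probability is $o(\delta)$.

For part 3, the slope of $\pi$ is at least that of $\nu_R$ for $r<R$. For $r\ge R$ it is at most that of $\nu_R$, because $g(r)\le g(\min\{r,\lambda R\})\le d/\min\{r,\lambda R\}$. So the density ratio $\nu_R/\pi$ is largest at radius $R$, where it is $O(e^{\ell(R)})=O(N)$. ∎

**Theorem 1 (Largest confounding effect).** Assume (A) and fix $\gamma\in(0,1)$. The following hold uniformly in $\epsilon\in[\epsilon_{\min},\epsilon_{\max}]$ and $1\le N\le n^{4/3}$.

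**(a)** Every $(\epsilon,\delta)$-private noise gives mass $o(1/N)$ to every ball of radius $(1-\gamma)\rho_\epsilon(N)$.

**(b)** Some $(\epsilon,\delta)$-private noise with rms at most $(1+\gamma)\rho_\epsilon(1)$ gives mass $\Omega(1/N)$ to $B((1+\gamma)\rho_\epsilon(N))$.

*Proof.* Part (b) is Lemma 3 with $T=r_0$ and $\lambda^2<1+\gamma$.

For (a), translate the ball to the origin and put $H(r)=e^{\ell(r)}F((1-\gamma)r)$. Suppose that $H(\rho(N))\ge\tau$ along a sequence of instances, for a fixed $\tau>0$. We show that $H$ grows geometrically.

Take any $r\in[\rho(N),(1+\gamma/2)r_0]$ with $H(r)\ge\tau$. For a small fixed $\xi>0$, set
$$u=u(\ell(r)),\quad a=(1-\xi)u,\quad t=(1-\gamma)r,\quad z=\frac{du}t,\quad r'=r+\frac{(1+\xi)u}{1-\gamma}.$$
By (F1), $z\le C$ for a constant $C$ independent of $\xi$. Lemma 1 gives $du/r\ge\epsilon/(1+\gamma/2)$, so $z\ge(1+\gamma/2)\epsilon$. All error terms below are uniform in $r$.

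*Growth of $F$.* Since $du^2\asymp m\to\infty$, (4) gives
$$\frac{\sigma(u)}{\sigma(a)}\le e^{-\xi u^2(d-1)/2}=o(1),\qquad \delta e^{\ell(r)}=(1-u^2)^{d/2}=o(\sigma(a)-\sigma(u)).$$
As $F(t)\ge\tau e^{-\ell(r)}$, the term $2\delta$ in Lemma 2 is a vanishing fraction of the left side. Also $tu\asymp m$, so $t+u+\frac1{2t}\le(1-\gamma)r'$. Since $a/t=(1-\xi)z/d$, Lemma 2 yields
$$\ln\frac{F((1-\gamma)r')}{F((1-\gamma)r)}\ge(1-\xi)z-\epsilon-o(1). \tag{6}$$

*Decrease of $\ell$.* On $[r,r']$ we have $-\ell'\le d/r$, so $\ell$ changes by $O(1)$. By (F2), $u(\ell(\cdot))=(1+o(1))u$ on this interval. Substituting into (1), and using $\ell'=0$ beyond $r_0$, gives
$$\ell(r)-\ell(r')\le(1+\xi)\left(z-\frac\epsilon{1-\gamma}\right)_++o(1). \tag{7}$$

Subtract (7) from (6). If $\xi$ is small enough, then
$$\ln\frac{H(r')}{H(r)}\ge\min\left\{z,\frac\epsilon{1-\gamma}\right\}-\epsilon-2\xi C-o(1)\ge\frac{\gamma\epsilon}4 .$$
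Iterate this step from $r=\rho(N)$. Each step has length $\Theta(r_0/d)$, so we pass $(1+\gamma/2)r_0$ after $\Theta(d)$ steps. At that point $H\ge\tau e^{\Omega(d)}$. But $\ell=0$ there, so $H\le1$, a contradiction. ∎

Theorem 1 caps the clone probability. Suppose that half of the target's noise lies in $B((1-\gamma)\rho_{\epsilon_i}(N))$. If user $i$'s report law contains the target's as a mixture component of weight $p$, as in [1, 4], then $p=o(1/N)$.

Taking $N=1$ and letting $n$ grow slowly gives a statement about a single noise. For fixed $\epsilon$, whenever $d\to\infty$ and $\delta\to0$, the least rms of an $(\epsilon,\delta)$-private noise is
$$(1+o(1))\,\frac d\epsilon\sqrt{1-\delta^{2/d}} .$$

### 3.3 Privacy Amplification

The next two lemmas turn a sparsely populated ball into an attack. The third turns a well-populated one into a guarantee. None of them needs (A).

**Lemma 4 (A visible shift).** Let $\Pr[|W|\le R]\ge\tau$, $R\ge\sqrt d$ and $R'>R+\frac12$. There are a unit vector $\theta$ and a set $S\subseteq B(R')$ with
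$$\Pr[W+\tfrac\theta2\in S]-\Pr[W-\tfrac\theta2\in S]\ge\frac{\tau\sqrt d}{7R}-\frac1{\sqrt d\,(R'-R-\frac12)} .$$

*Proof.* Let $\chi$ fall linearly from 1 to 0 on $[R+\frac12,R']$. Let $\varphi$ rise linearly from 0 to 1 on $[-b,b]$, where $b=2R/\sqrt d+\frac12$. Extend both by constants. Put $f(z)=\chi(|z|)\varphi(\langle z,\theta\rangle)$ and $z_\pm=w\pm\theta/2$. Then
$$f(z_+)-f(z_-)\ge\chi(|z_+|)\big[\varphi(\langle z_+,\theta\rangle)-\varphi(\langle z_-,\theta\rangle)\big]-\big|\chi(|z_+|)-\chi(|z_-|)\big| .$$

Let $\theta$ be uniform. The first term is nonnegative. If $|w|\le R$, Chebyshev's inequality gives $|\langle w,\theta\rangle|\le2R/\sqrt d$ with probability at least $3/4$, and then the term equals $1/(2b)\ge\sqrt d/(5R)$. The second term vanishes at $w=0$. For other $w$ we have $\big||z_+|-|z_-|\big|\le|\langle w,\theta\rangle|/|w|$, whose mean is at most $1/\sqrt d$.

So for some $\theta$, the difference $\mathbb Ef(W+\frac\theta2)-\mathbb Ef(W-\frac\theta2)$ is at least the stated bound. As $0\le f\le1$, some level set $S=\{f>y\}$ does as well. ∎

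**Lemma 5 (Counting attack).** Suppose that changing one user's data raises the probability that her report lies in $S$ by at least $\Delta$. Suppose also that the expected number of other reports in $S$ is at most $K$. Then every central guarantee with $\delta^s\le\epsilon^s/9$ satisfies
$$\epsilon^s\ge\frac\Delta{64}\min\left\{1,\sqrt{\frac{\ln(\epsilon^s/\delta^s)}K}\right\}.$$

*Proof.* We may assume that $\eta=2\epsilon^s/\Delta\le1/32$. Let $X$ count the other reports in $S$, and let $G(k)=\Pr[X\ge k]$. Apply privacy to the event that more than $k$ reports lie in $S$. This gives
$$\Delta\,(G(k)-G(k+1))\le2\epsilon^sG(k)+\delta^s .$$
Hence $\tilde G=G+\delta^s/(2\epsilon^s)$ satisfies $\tilde G(k+1)\ge(1-\eta)\tilde G(k)$.

A sum of independent Bernoulli variables satisfies $\Pr[X\ge\lfloor\mathbb EX\rfloor]\ge1/2$ [15]. Put $\Lambda=\ln(\epsilon^s/\delta^s)\ge\ln9$ and $x=\Lambda/(4\eta)\ge8\Lambda$. Taking $\lfloor x\rfloor$ steps from $\lfloor\mathbb EX\rfloor$ gives
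$$\Pr[X\ge\mathbb EX+x/2]\ge\tfrac12e^{-\Lambda/2}-\tfrac12e^{-\Lambda}\ge e^{-\Lambda}.$$
By Chernoff's bound, the left side is at most $\exp\big(-\frac{x^2/4}{2K+x/2}\big)$. Therefore $x^2/4\le2K\Lambda+x^2/16$, so $x^2\le11K\Lambda$. Substituting $x=\Lambda\Delta/(8\epsilon^s)$ proves the claim. ∎

**Lemma 6 (Blanket bound, after [3, 4]).** Let $P,Q$ be a user's report laws on two inputs. Put $\bar P=(P+Q)/2$ and $h=dP/d\bar P-1$, and suppose that $\mathbb E_{\bar P}\,e^{h^2/s^2}\le2$. Suppose that $k$ other users have report laws $P_i$ with $p\bar P(S)\le P_i(S)+\delta$ for all $S$, where $p\le1$.

There is an absolute constant $C$ such that, if $6k\delta\le\delta^s\le\frac12$ and $kp\ge C\ln(1/\delta^s)$, the two shuffled outputs satisfy the DP inequalities with parameters $\big(Cs\sqrt{\ln(1/\delta^s)/(kp)},\ \delta^s\big)$.

*Proof.* Since $|h|\le1$, we may assume $s\le2$. Move at most $\delta$ of the mass of each $P_i$ so that $P_i\ge p\bar P$. Each of these users now draws from $\bar P$ with probability $p$. Reveal which users do so, and reveal all reports except theirs and the target's.

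Except with probability $e^{-kp/8}\le\delta^s/4$, the hidden pool has $j\ge kp/2$ reports. In random order, they have density $1+\bar h$ or $1-\bar h$ with respect to $\bar P^{\otimes j}$, according to the target's input. Here $\bar h$ is the average of $h$ over the pool.

Under $\bar P$, the function $h$ is centered and sub-Gaussian. So $|\bar h|\le t=O(s\sqrt{\ln(1/\delta^s)/(kp)})$ outside a set of $\bar P^{\otimes j}$-measure $\delta^s/8$. That set has probability at most $\delta^s/4$ under either input. For large $C$ we have $t\le1/3$, and off that set the likelihood ratio is at most $\frac{1+t}{1-t}\le\min\{2,e^{3t}\}$. Undoing the initial modification adds at most $3k\delta\le\delta^s/2$. ∎

For an integer $1\le K\le n$, define the *noise floor*
$$\Phi(K)=\min_{K\le k\le n}\rho_{\epsilon_k}(k/K).$$
The $k$-th term is the radius at which the $k$ boldest users can supply about $K$ reports between them.

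**Theorem 2 (Optimal noise for every budget vector).** Assume (A) and fix $\gamma\in(0,1)$. There are constants $c,C>0$ such that the following hold for every budget vector and every $K$.

**(a)** Any private noises satisfy $\operatorname{rms}(W_i)\ge(1-\gamma)\rho_{\epsilon_i}(1)$ for all $i$. If some user has $\operatorname{rms}(W_i)\le(1-\gamma)\Phi(K)$, then every central guarantee with $\delta^s\le\epsilon^s/9$ has
$$\epsilon^s\ge\frac c{\sqrt m}\min\left\{1,\sqrt{\frac{\ln(\epsilon^s/\delta^s)}K}\right\}.$$

**(b)** There are private noises with $\operatorname{rms}(W_i)\le(1+\gamma)\max\{\rho_{\epsilon_i}(1),\Phi(K)\}$ for all $i$ that give the central guarantee
$$\epsilon^s=\frac C{\sqrt m}\sqrt{\frac{\ln(1/\delta^s)}K}$$
whenever $6n\delta\le\delta^s\le\frac12$ and $K\ge C\ln(1/\delta^s)$.

*Proof of (a).* The first claim follows from Theorem 1(a) with $N=1$.

For the second, write $\Phi=\Phi(K)$ and put $R=(1-\gamma/2)\Phi$ and $R'=(1-\gamma/4)\Phi$. Markov's inequality gives $\Pr[|W_i|\le R]\ge\gamma/2$. Since $\Phi\asymp\sqrt{dm}$ and $d\to\infty$, Lemma 4 provides inputs $\pm\theta/2$ and a set $S\subseteq B(R')$ with $\Delta=\Omega(1/\sqrt m)$.

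Give all other users the input $0$. By (F2) and $\ln n=O(m)$, there is a fixed $b\in(0,\frac13]$ such that, for all $k\ge K$,
$$R'\le(1-\gamma/4)\,\rho_{\epsilon_k}(k/K)\le(1-\gamma/8)\,\rho_{\epsilon_k}\big((k/K)^{1+b}\big).$$
By Theorem 1(a), such a user $k\ne i$ reports in $S$ with probability at most $(K/k)^{1+b}$. So the expected number of other reports in $S$ is at most $K+K/b$. Lemma 5 finishes the proof.

*Proof of (b).* Let $k$ attain the minimum in $\Phi(K)$. Put
$$T=\rho_{\epsilon_{\min}}(1),\qquad\pi=\pi(\epsilon_k,k/K,T),\qquad R_i=\max\{\rho_{\epsilon_i}(1),\Phi\}\in[\Phi,T].$$
For a small fixed $q>0$, let $W_i/\lambda$ have law $(1-q)\nu_{R_i}+q\pi$ if $i\le k$, and law $\nu_{R_i}$ if $i>k$. Call the law of $W_i$ itself $\mu_i$.

We have $d\,u(0)/R_i\in[\epsilon_{\min},\epsilon_i]$, and $\epsilon_k\le\epsilon_i$ for $i\le k$. So Lemma 3 shows that $\mu_i$ is $(\epsilon_i,\delta)$-private. It also gives $\mathbb E|W_i|^2\le(\lambda^4+o(1))(R_i^2+qT^2)$. As $T=O(\Phi)$, the rms bound holds once $\lambda-1$ and $q$ are small.

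Fix a target $j$ and two inputs for her. Lemma 3 gives $\mu_j\le M\mu_i$ for all $i\le k$, with $M=O(k/K)$. By the local privacy of user $i$, it follows that $\bar P(S)\le M(e^{\epsilon_{\max}}P_i(S)+\delta)$, whatever her data. So at least $k-1$ users meet the condition of Lemma 6 with $p=e^{-\epsilon_{\max}}/M$, and $(k-1)p=\Omega(K)$.

It remains to bound $s$. The law $\mu_j$ is radial, and its slope vanishes below $\Phi$ and never exceeds $d/\Phi$. Under either $P$ or $Q$, therefore,
$$|h|\le\left|\ln\frac{dP}{dQ}\right|\le\frac d\Phi\left(|\Theta|+\frac1\Phi\right),$$
where $\Theta$ is a coordinate of a uniform unit vector. By (4), $\sqrt d\,\Theta$ is sub-Gaussian with an absolute constant. Thus $s=O(1/\sqrt m)$, and Lemma 6 applies. ∎

The factor $1/\sqrt m$ is the scale of the privacy loss of one unshuffled report, so $\sqrt K$ is the gain from shuffling. In the range of (b), the two bounds on $\epsilon^s$ agree up to constants when $\delta^s\le(\epsilon^s)^2$.

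The users need not know one another's budgets. Taking $k=n$ and $\pi=\pi(\epsilon_{\min},n/K,T)$ in the same proof works for all budget vectors at once, with floor $\rho_{\epsilon_{\min}}(n/K)$. This equals $\Phi(K)$ when fewer than $K$ budgets exceed $\epsilon_{\min}$.

**Theorem 3 (Fixed dimension).** Let $d\ge1$, $\delta=0$, $\epsilon_{\max}\le2$ and $\kappa=\epsilon_{\max}/\epsilon_{\min}$. There are $c_d,C_d>0$, depending only on $d$, such that the following hold for all $n$.

**(a)** Suppose that one user has rms at most $4d/\epsilon_{\max}$ and all others have budget $\epsilon_{\min}$. Then every central guarantee with $\delta^s\le\epsilon^s/9$ has
$$\epsilon^s\ge c_d\,\epsilon_{\max}\min\Big\{1,\sqrt{\kappa^d\ln(\epsilon^s/\delta^s)/n}\Big\}.$$

**(b)** One can assign to each budget $\epsilon$ a private noise of rms at most $4d/\epsilon$ so that, for all budget vectors and all $\delta^s\le\frac12$, the central guarantee holds with
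$$\epsilon^s=C_d\,\epsilon_{\max}\min\Big\{1,\sqrt{\kappa^d\ln(1/\delta^s)/n}\Big\}.$$

*Proof of (a).* An $(\epsilon,0)$-private law satisfies $\mu(z+B(r))\ge e^{-\epsilon(|z|+1)}\mu(B(r))$. Integrating over $z\in\mathbb R^d$ gives $\mu(B(r))\le e^\epsilon(\epsilon r)^d/d!$. Apply Lemma 4 with $R=8d/\epsilon_{\max}$, $\tau=\frac34$ and $R'=21R+\frac12$ to get $\Delta\ge1/(20R)$. The other users put $O_d(n\kappa^{-d})$ reports in $B(R')$ in expectation. Now apply Lemma 5.

*Proof of (b).* Let $a_j=2^j\epsilon_{\min}$ for $0\le j\le j_*=\lfloor\log_2\kappa\rfloor$. Let $\mathcal L_j$ have density proportional to $e^{-a_j|w|}$. Its second moment is $d(d+1)/a_j^2$.

A user with budget in $[a_j,2a_j)$ uses the mixture $\mu^{(j)}$ that gives weight $4^{k-j}/(j_*+1)$ to each $\mathcal L_k$ with $k<j$. The remaining weight, at least $2/3$, goes to $\mathcal L_j$. This noise is $(a_j,0)$-private and has second moment at most $4d^2/a_j^2$, as required.

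For $i\ge j$, comparing weights gives $\mu^{(j)}\le(j_*+1)4^{i-j}\mu^{(i)}$. For $i<j$, the bound $\mathcal L_k\le\kappa^d\mathcal L_i$ for $k\ge i$ gives $\mu^{(j)}\le2\kappa^d\mu^{(i)}$. As $j_*+1\le\kappa$, in both cases $\mu^{(j)}\le M\mu^{(i)}$ with $M=2\kappa^d4^{j_*-j}$.

Lemma 6 with $s=2a_j$ and $p=e^{-2}/M$ bounds the loss of a level-$j$ target by $O(a_j\sqrt{M\ln(1/\delta^s)/n})$. If $n$ is too small for that lemma, her local guarantee $a_j$ already gives this bound. Finally, $a_j\sqrt M\le\sqrt2\,\epsilon_{\max}\kappa^{d/2}$, and the guarantee $\epsilon_{\max}$ always holds. ∎

## 4 Numerical Results

**How much noise a large budget can save.** Let one user have a large budget and all others have $\epsilon_{\min}$. For $K\ge2$ and $N=n/K$, the floor lies below the cautious users' own noise by the factor $\rho(1)/\rho(N)$. This factor does not depend on the large budget.

When $\ln(1/\delta)=o(d)$, equation (3) shows that it is asymptotic to
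$$\sqrt{\frac{\ln(1/\delta)}{\ln(1/(N\delta))}}\le\sqrt2 .$$
Table 1 evaluates (3) at values suggested by the experiments of [1], which use $n=10^4$, $\delta\in\{0,10^{-10}\}$ and budgets differing by a factor of up to 20. The entries are leading terms, not finite-size guarantees.

| | $\delta=0$, $d=10$ | $\delta=0$, $d=100$ | $\delta=0$, $d=1000$ | $\delta=10^{-10}$, $d\to\infty$ |
|---|---|---|---|---|
| $N=10^4$ | 5.7 | 1.59 | 1.15 | 1.29 |
| $N=10^2$ | 3.1 | 1.38 | 1.10 | 1.12 |

*Table 1: The saving $\rho(1)/\rho(N)$.*

**Scalar Laplace noise.** Plain Laplace noise cannot replace the mixtures of Theorem 3(b), although the bound of [1] suggests that it could. Take data in $[0,1]$, one user with budget $1$, one with budget $0.05$, and all others with budget $\frac12$.

The test of [1] targets the user with budget 1. Its two rejection regions contain $(-\ln2,0)$ and $(1,1+\ln2)$. So it assigns each user with budget $\frac12$ a confounding probability of at least $\frac12e^{-1/2}(1-2^{-1/2})>0.08$. The resulting clone counts give $\delta^s=e^{-\Omega(n)}$ at $\epsilon^s=0.03$.

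Now vary the input of the user with budget $0.05$, and set all other inputs to 0. Choose $t$ with $e^{9t/20}=100n$, and put $q=\frac12e^{-t/20}$. Some report exceeds $t$ with probability at least $e^{0.05}q$ on input 1, and at most $1.01q$ on input 0. Hence, at $\epsilon^s=0.03$,
$$\delta^s\ge(e^{0.05}-1.01e^{0.03})\,q\ge0.003\,n^{-1/9}.$$
So the bound of [1] fails on this instance for large $n$. A testing error does not imply the domination of measures that clones require, which is why Lemma 3 establishes domination directly.

## 5 Conclusion

Under (A), the radius $\rho_\epsilon(N)$ determines how well any additive noise can hide a less noisy user. It gives matching bounds on noise and amplification for every budget vector. When the dimension is much larger than $\ln(1/\delta)$, the floor for a crowd of size $K$ is asymptotically at least $1/\sqrt2$ times the Gaussian noise for the $K$-th largest budget. In that regime, no choice of additive noise does much better than capping the large budgets. Sharp constants in fixed dimension, and central guarantees with $\delta^s\ll n\delta$, are not settled here.

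## References

[1] Y. Liu, Y. Liu, L. Xiong, Y. Gu, H. Chen. Enhanced privacy bound for shuffle model with personalized privacy. arXiv:2407.18157, 2024.

[2] A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP, 2017.

[3] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO, 2019.

[4] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS, 2021.

[5] Y. Liu, S. Zhao, L. Xiong, Y. Liu, H. Chen. Echo of neighbors: Privacy amplification for personalized private federated learning with shuffle model. AAAI, 2023.

[6] E Chen, Y. Cao, Y. Ge. A generalized shuffle framework for privacy amplification: Strengthening privacy guarantees and enhancing utility. AAAI, 2024.

[7] S. Takagi, S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154, 2026.

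[8] S. Takagi, S. P. Liew. Shuffling-aware optimization for private vector mean estimation. arXiv:2604.28032, 2026.

[9] A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026.

[10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[11] T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality 7(2), 2016.

[12] J. Dong, W. J. Su, L. Zhang. A central limit theorem for differentially private query answering. NeurIPS, 2021.

[13] M. Joseph, A. Kulesza, A. Yu. Approximate differential privacy of the $\ell_2$ mechanism. ICML, 2025.

[14] S. Chaudhuri, T. A. Courtade. Mean estimation under heterogeneous privacy: Some privacy can be free. ISIT, 2023.

[15] K. Jogdeo, S. M. Samuels. Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. Annals of Mathematical Statistics 39, 1968.
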